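# Internal energy fluctuations in the Gaussian Sherrington–Kirkpatrick spin glass have exponent 1/2 on average over temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample-to-sample standard deviation $\delta U$ of the total internal energy of the SK model with $N$ spins, Gaussian couplings and zero field. Aspelmeier, Billoire, Marinari and Moore predicted that $\delta U\sim N^{1/6}$ in the spin glass phase, as for the free energy. We prove that the average of $\delta U$ over any fixed interval of temperatures inside this phase is $N^{1/2+o(1)}$. This is the largest possible exponent, since $\delta U\le\sqrt{N/2}$ at every temperature. The entropy has the same averaged exponent. The proof constructs a quantity which varies with the temperature in the Parisi solution, but whose temperature derivative at finite $N$ is at most $N^{-1/2+o(1)}(\delta U+1)$.

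## 1. Introduction

The free energy of the Sherrington–Kirkpatrick (SK) model [1] is given in the thermodynamic limit by Parisi's replica symmetry breaking (RSB) solution [2, 3, 4]. For a finite number of spins $N$, Aspelmeier, Billoire, Marinari and Moore [5] proposed a simple rule: stop the RSB scheme after about $N^{1/6}$ steps, and let this number vary by $O(1)$ between samples. The rule gives corrections of order $N^{-2/3}$ to the free energy per spin. It also gives fluctuations of order $N^{1/6}$ for both the total free energy and the total internal energy.

For the free energy much is now known. Aronow and Lopatto [6] proved that the correction per spin is at most of order $N^{-2/3}$, and that the variance lies between orders $N^{4/15}$ and $N^{7/15}$. The preprints [7] obtain the fluctuation exponent $1/6$. Integrating the energy from infinite temperature, these results force energy fluctuations of at least that size at some temperatures. We know of no stronger lower bound in the literature.

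In this paper we show that the internal energy behaves quite differently. Let

$$\mathcal H=-\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad \sigma_i=\pm1, \tag{1}$$

where the $J_{ij}$ are independent centred Gaussian variables of variance $1/N$. Let $\delta U(\beta)$ be the standard deviation over the couplings of the thermal average $U=\langle\mathcal H\rangle$ at inverse temperature $\beta$. The spin glass phase is $\beta>1$.

**Theorem.** *For all $N$ and $\beta$ one has $\delta U^2\le (N-1)/2$. For any fixed $1<\beta_-<\beta_+<\infty$,*

$$\int_{\beta_-}^{\beta_+}\delta U(\beta)\,d\beta=N^{1/2+o(1)}\qquad (N\to\infty). \tag{2}$$

**Corollary.** *Eq. (2) also holds for the standard deviation of the total entropy. Moreover, $\limsup_N \log\delta U(\beta)/\log N=1/2$ for every $\beta$ in a dense $G_\delta$ subset of $(1,\infty)$.*

Thus no bound $\delta U\le CN^{\Upsilon}$ with $\Upsilon<1/2$ can hold on any interval of the spin glass phase, even if $C$ depends on $\beta$. We do not prove the lower bound at every individual temperature.

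The upper bound is a short consequence of log-concavity and gauge symmetry, a combination used in Ref. [6]. Our contribution is the lower bound. We consider generalized overlaps $\sigma^1\cdot p(J)\sigma^2/N$ between two replicas, where $p$ is a polynomial. We find two of them whose product vanishes, to an accuracy close to $N^{-1/2}$. One factor is small when the ordinary overlap is not too close to zero (Sec. 3), and the other is small when it is (Sec. 4). The relation contains a coefficient which depends on the temperature. An integration by parts shows that this dependence requires large energy fluctuations (Sec. 5).

The tools are collected in Sec. 2, and two longer calculations are placed in the appendices. In Sec. 6 we discuss the relation of the result to Ref. [5] and to temperature chaos.

## 2. Theoretical framework

We extend $J$ to a symmetric matrix with independent centred Gaussian diagonal entries of variance $2/N$. Its density is then proportional to $\exp(-N\operatorname{tr}J^2/4)$. Put

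$$H(\sigma)=\tfrac12\,\sigma\cdot J\sigma,\qquad Z=\sum_\sigma e^{\beta H(\sigma)},\qquad V=\langle H\rangle-E\langle H\rangle .$$

The diagonal does not affect the Gibbs measure, and $EV^2=\delta U^2+\frac12$. The symbol $E$ denotes the average over the couplings and over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from the Gibbs measure. Their overlaps are $R_{ab}=\sigma^a\cdot\sigma^b/N$. Gradients $\nabla$ refer to the inner product $\operatorname{tr}AB$ on symmetric matrices. We set $\operatorname{sgn}0=1$.

### 2.1. The Parisi solution

For the distribution function $x$ of a probability measure on $[0,1]$, let

$$\partial_q\Phi+\tfrac12\left(\Phi_{hh}+\beta x(q)\Phi_h^2\right)=0,\qquad \Phi(1,h)=\beta^{-1}\log 2\cosh\beta h. \tag{3}$$

The limit $\mathcal P$ of $N^{-1}E\log Z$ is the minimum of $\beta\Phi(0,0)-\frac{\beta^2}2\int_0^1qx(q)\,dq$ [3, 4]. The minimizer is unique [8], and therefore weakly continuous in $\beta$. From now on $x$ denotes this minimizer.

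We use two recent results, valid for each $\beta>1$.

* The measure $dx$ has support $[0,q_{EA}]$, with $0<q_{EA}<1$. It consists of an atom at $q_{EA}$ and a density which is $C^\infty$ up to the endpoints (Lopatto [9, Theorem 1.1]).
* There is a constant $A=A(\beta)$ such that, for all $N$,
$$0\le N\mathcal P-E\log Z\le AN^{1/3},\qquad \Pr\left(\log Z>N\mathcal P+AN^{1/3}\right)\le Ae^{-N^{1/5}/A}. \tag{4}$$
This follows from Ref. [6, Theorems 1.1, 1.4 and 1.5]. The diagonal of $J$ and small values of $N$ are absorbed into $A$.

Define

$$y(q)=\beta\int_q^1x(q')\,dq',\qquad \Lambda_m=\beta m\int_0^1y(q)^{m-1}dq,\qquad \rho_m(\beta)=\frac{\Lambda_{2m}}{\Lambda_{4m}}. \tag{5}$$

The following lemma is proved in Appendix A. The identity $y(0)=1$ and linear bounds on $x$ near zero also appear in Ref. [6].

**Lemma 1.** *(i) For $\beta>1$ one has $y(0)=1$, $x(0)=0$ and $x'(0)>0$.*

*(ii) Every interval of positive length in $(1,\infty)$ contains $\beta_1,\beta_2$ such that, for some $n_0$, one has $|\rho_m(\beta_1)-\rho_m(\beta_2)|\ge m^{-n_0}$ for all large $m$.*

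For each integer $A$, consider those $\beta\in[\beta_-,\beta_+]$ for which Eq. (4) holds and

$$A^{-1}(q'-q)\le x(q')-x(q)\le A(q'-q),\qquad 0\le q\le q'<1/A. \tag{6}$$

These sets are closed and cover $[\beta_-,\beta_+]$. By Baire's theorem one of them contains a closed interval $I$ of positive length. It suffices to prove the lower bound on $I$, and all estimates below are uniform in $\beta\in I$. In particular $cq^2\le1-y(q)\le Cq^2$ on $[0,1]$.

### 2.2. Generalized overlaps

Fix $0<\epsilon<1/100$ and set

$$L=\lceil N^\epsilon\rceil,\qquad \eta=N^{-1/3}.$$

We always take $N$ large. Positive constants $c,C$ may depend on $I$ and $\epsilon$.

For deterministic $w>0$ we write $X\prec w$, or $X=O_\prec(w)$, if $\|X\|_p\le C_pL^{C_0}w$ for every finite $p$. Here **$C_0$ is a numerical constant, independent of $p$ and $\epsilon$**. Such bounds are preserved by products and conditional expectations. They also imply $|X|\le L^{C_0+1}w$ outside an event of probability smaller than any power of $N$. We call such events negligible.

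Let $S_j$ be the Chebyshev polynomials, defined by $S_{-1}=0$, $S_0=1$ and $S_{j+1}(\lambda)=\lambda S_j(\lambda)-S_{j-1}(\lambda)$. We only use degrees $j\le5L^5$. For these degrees, $|S_j|\le C(j+1)$ and $|S_j'|\le C(j+1)^3$ on $|\lambda|\le2+N^{-1/4}$.

Two random matrix facts are needed. First, $\Pr(\|J\|>2+u)\le2e^{-Nu^2/4}$ [10]. Second, outside a negligible event, the $i$th eigenvalue is within $LN^{-2/3}\min(i,N+1-i)^{-1/3}$ of the corresponding semicircle quantile, for every $i$ [11]. Since $S_j$ has zero semicircle average for $j\ge1$, these give

$$\|S_j(J)\|\prec1,\qquad \operatorname{tr}S_j(J)\prec1\quad(j\ge1). \tag{7}$$

Call a polynomial $\Theta(z)=\sum_{j\ge0}\theta_jz^{j+1}$ *admissible* if its degree is at most $5L^5$ and its coefficients are deterministic and $\prec1$. We associate with it

$$p_\Theta=\sum_j\theta_jS_j(J),\qquad K_\Theta^{ab}=\frac\beta N\,\sigma^a\cdot p_\Theta\,\sigma^b, \tag{8}$$

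and the odd function

$$k_\Theta(r)=\beta\int_0^r\Theta'\big(y(|q|)\big)\,dq. \tag{9}$$

For example, $K_z^{ab}=\beta R_{ab}$ and $k_{z^m}(1)=\Lambda_m$. Since $x\le1$ and $y(0)=1$, we have $\Lambda_m\ge1$.

**Lemma 2.** *For admissible $\Theta$ and $a,b\in\{1,2\}$,*

$$K_\Theta^{11}-EK_\Theta^{11}\prec N^{-1/2},\qquad K_\Theta^{ab}-E[K_\Theta^{ab}\,|\,R_{12}]\prec N^{-1/2}.$$

*Also $EV^2\le N/2$ for every $\beta$.*

*Proof.* Given $n$ replicas, the density of $J$ is proportional to

$$\exp\Big(-\tfrac N4\operatorname{tr}J^2+\beta\sum_{a\le n}H(\sigma^a)-n\log Z\Big).$$

As $\log Z$ is convex in $J$, minus the exponent has Hessian at least $N/2$. The Brascamp–Lieb and Bakry–Émery inequalities [12] then give, under this conditional law and for any $1$-Lipschitz $f(J)$,

$$\operatorname{Var}f\le 2/N,\qquad Ee^{u(f-Ef)}\le e^{u^2/N}. \tag{10}$$

Signed permutations of the sites preserve the law of $J$. They act transitively on configurations, and on pairs with a given overlap. Hence the conditional laws of $H(\sigma^1)$ and $K_\Theta^{11}$ given $\sigma^1$ do not depend on $\sigma^1$. That of $K_\Theta^{ab}$ given $(\sigma^1,\sigma^2)$ depends only on $R_{12}$.

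The Lipschitz constant of $H(\sigma^1)$ is $N/2$, so $EV^2\le\operatorname{Var}H(\sigma^1)\le N/2$.

For $K_\Theta$, truncate each $S_j$ by continuing it as a constant beyond $\pm(2+N^{-1/4})$. This matters only on an event of probability at most $2e^{-\sqrt N/4}$. A scalar Lipschitz function, applied to symmetric matrices, keeps its Lipschitz constant in the Frobenius norm. The truncated $K_\Theta^{ab}$ therefore has Lipschitz constant $\prec1$, and Eq. (10) applies. ∎

This proves the upper bound in the Theorem. The next lemma says that $K_\Theta$ behaves like the function $\Theta(\beta R)$ of the replica overlap matrix. When $n$ replicas are present, write $\sum_c^*f_c=f_1+\dots+f_n-nf_{n+1}$.

**Lemma 3.** *Let $\Theta$, $\Xi$ and $\Theta\Xi$ be admissible, and let $a,b\le n$. There is $\mathcal R\prec1/N$ such that*

$$E[\Psi K^{ab}_{\Theta\Xi}]=E\Big[\Psi\sum\nolimits_c^*K_\Theta^{ac}K_\Xi^{cb}\Big]+\frac{2\beta}{N^2}E\big[\sigma^a\cdot p_\Theta(\nabla\Psi)p_\Xi\,\sigma^b\big]+E[\Psi\mathcal R] \tag{11}$$

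*for every $\Psi(J,\sigma^1,\dots,\sigma^n)$ which is smooth in $J$ and which, with its gradient, grows at most polynomially.*

*Proof.* The derivative of $S_j(J)$ in a direction $B$ is $\sum_{l<j}S_lBS_{j-1-l}$. For a fixed symmetric $B$ one has $E[JBJ]=(\operatorname{tr}B+B)/N$. Integrate by parts the middle factor $J$ in the identity

$$S_{i+j+1}=S_iJS_j-S_{i-1}S_j-S_iS_{j-1}.$$

The terms containing $\operatorname{tr}S_0=N$ cancel the last two products. For a scalar function $f(J)$ we are left with

$$E[fS_{i+j+1}]=\frac2NE[S_i(\nabla f)S_j]+\frac1NE[f(T_iS_j+S_iT_j)], \tag{12}$$

where $T_j=\sum_{1\le l<j}(\operatorname{tr}S_l)S_{j-1-l}+\sum_{0\le l<j}S_lS_{j-1-l}$. By Eq. (7), $\|T_j\|\prec1$.

Take $f$ to be $\Psi$ times the Gibbs weight of the $n$ replicas. The logarithmic gradient of that weight is $\frac\beta2\big(\sum_{c\le n}\sigma^c\sigma^{cT}-n\langle\sigma\sigma^T\rangle\big)$. Contracting with $\beta\sigma^a\sigma^{bT}/N$ and summing over the replicas gives Eq. (11) for monomials. The general case follows by linearity. ∎

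Our starting estimate for the generalized overlaps is proved in Appendix B.

**Proposition 4.** *For admissible $\Theta$ and any replicas $a,b$, equal or not,*

$$K_\Theta^{ab}-k_\Theta(R_{ab})\prec\eta. \tag{13}$$

An accuracy of $N^{-1/3}$ is not enough for the Theorem. In the next two sections we improve it to $N^{-1/2}$ for the combinations that we need.

## 3. Pairs of replicas whose overlap is not small

For large $m$, the function $k_{z^m}(r)$ is almost constant when $r\gg m^{-1/2}$. We show that the finite system shares this property very accurately. The proof extracts a form of ultrametricity from the algebra of overlap matrices, an idea which goes back to Parisi and Ricci-Tersenghi [13]. Ultrametricity of the SK model in the limit $N\to\infty$ is proved in Ref. [14], but here we need a rate.

**Proposition 5.** *Let $0<r_*\le1$ and $L/r_*^2\le m\le2L^5$. On the event $R_{12}\ge r_*$,*

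$$E\big[(k_{z^m}(R_{13})-k_{z^m}(R_{23}))^2\,\big|\,R_{12}\big]\prec\eta^2, \tag{14}$$

$$K^{12}_{z^{2m}}-EK^{11}_{z^{2m}}\prec N^{-1/2}. \tag{15}$$

*Proof.* Put $\Delta_i^c=K_{z^i}^{1c}-K_{z^i}^{2c}$ and $d=K_{z^{2m}}^{11}+K_{z^{2m}}^{22}-2K_{z^{2m}}^{12}$. Lemma 3, with $\Psi$ an arbitrary function of $R_{12}$, gives for $i+j=2m$

$$E[d\,|\,R_{12}]=E\big[\Delta_i^1\Delta_j^1+\Delta_i^2\Delta_j^2-2\Delta_i^3\Delta_j^3\,\big|\,R_{12}\big]+O_\prec(1/N). \tag{16}$$

We shall compare $(i,j)=(m,m)$ with $(m-1,m+1)$.

Let $|i-m|\le1$. On $R_{12}\ge r_*$ we have $0\le k_{z^i}(1)-k_{z^i}(R_{12})\le Cme^{-cL}$. Hence $\Delta_i^1,\Delta_i^2\prec\eta$ there, by Eq. (13).

By Eq. (6) we can fix $q_*>0$ such that, on $[0,q_*]$, $y\ge\frac12$ and the product $xy$ is increasing. Let $\mathcal I$ be the part of the interval between $R_{13}$ and $R_{23}$ which lies in $[-q_*,q_*]$, and put

$$\ell_i=\beta i\int_{\mathcal I}y(|q|)^{i-1}dq .$$

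The region $|q|>q_*$ contributes at most $Cme^{-cm}$ to $k_{z^i}$. So $\Delta_i^3=\pm\ell_i+O_\prec(\eta)$, with a sign independent of $i$. We claim that

$$\ell_{m\pm1}\le2\ell_m,\qquad \ell_m^2-\ell_{m-1}\ell_{m+1}\ge m^{-3}\ell_m^2. \tag{17}$$

The first inequality follows from $\frac12\le y\le1$. For the second, substitute $y=e^{-\tau}$. Let $n(\tau)\in\{0,1,2\}$ count the points of $\mathcal I$ corresponding to $\tau$, and let $\tau_1$ be the smallest value which occurs. Then

$$\ell_i=i\int_{\tau_1}^\infty e^{-(i+1)\tau}\,\frac{n(\tau)}{xy}\,d\tau .$$

Since $\mathcal I$ is an interval, $n/(xy)$ is nonincreasing on $(\tau_1,\infty)$. It is therefore a positive mixture of indicators of intervals $(\tau_1,\tau_1+u)$. Consequently

$$\ell_i=\frac i{i+1}\,e^{-(i+1)\tau_1}\,b(i+1),$$

where $b(v)$ is a positive mixture of the concave functions $1-e^{-uv}$. Concavity gives $b(m)b(m+2)\le b(m+1)^2$. Hence

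$$\ell_{m-1}\ell_{m+1}\le\frac{(m-1)(m+1)^3}{m^3(m+2)}\,\ell_m^2=\Big(1-\frac{2m+1}{m^3(m+2)}\Big)\ell_m^2,$$

which proves Eq. (17).

Now subtract the two versions of Eq. (16). On $R_{12}\ge r_*$ we obtain, for some $0\le\xi\prec\eta$,

$$m^{-3}E[\ell_m^2\,|\,R_{12}]\le C\,E[\xi\ell_m+\xi^2\,|\,R_{12}]+O_\prec(1/N).$$

Young's inequality gives $E[\ell_m^2|R_{12}]\prec\eta^2$, and Eq. (14) follows. Returning to Eq. (16) with $i=j=m$, we find $E[d|R_{12}]\prec\eta^2$. Since $\eta^2\le N^{-1/2}$, Lemma 2 gives Eq. (15). ∎

Negative overlaps are covered by reversing all the spins of one replica.

## 4. Pairs of replicas with a small overlap

Set $r_1=L^{-1}$ and $r_0=L^{-2}$. Let $\chi$ be the even function which equals $1$ on $[0,r_0]$, vanishes beyond $2r_0$, and is linear in between. Put

$$t(z)=z(1-z)^M,\qquad M=\lceil2+1/\epsilon\rceil .$$

For $1\le j\le5$ write $\phi_j=k_{t^j}$ and $e_j^{ab}=K_{t^j}^{ab}-\phi_j(R_{ab})$, so that $e_j^{ab}\prec\eta$. The polynomial $t$ does not depend on $N$, so $M$ affects only the constants and not the exponent $C_0$. Since $1-y(q)\le Cq^2$,

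$$|\phi_j(q)|\le C/N\qquad\text{for }|q|\le r_1. \tag{18}$$

**Proposition 6.** $E\big[\chi(R_{12})(K_{t^3}^{12})^2\big]\prec1/N$.

*Proof.* We shall show that the left-hand side equals a nonpositive quantity, up to errors of order $\eta^3=1/N$.

*A sign property.* Suppose that $\Theta\ge0$ on $[0,1]$ and $\Theta(1)=0$. Let $q_u=\sup\{q\in[0,1]:x(q)<1/u\}$. Using $y'=-\beta x$ and $1/x=\int_0^\infty\mathbf 1\{x<1/u\}\,du$, we get for $r\ge0$

$$k_\Theta(r)=-\int_0^r\frac1{x(q)}\,\frac{d}{dq}\Theta(y(q))\,dq=-\int_0^\infty\Theta\big(y(\min(r,q_u))\big)\,du\le0. \tag{19}$$

*Two consequences of ultrametricity.* Let $s=\operatorname{sgn}R_{13}$ and $m=L^3$. The function $k_{z^m}$ is increasing, with slope at least $1$ on $[-3r_0,3r_0]$. So if either $|R_{12}|$ or $|R_{32}|$ is at most $2r_0$, then

$$|k_{z^m}(R_{12})-k_{z^m}(sR_{32})|\ge\min(|R_{12}-sR_{32}|,r_0).$$

Apply Eq. (14) to the pair $(1,3)$ with $r_*=r_1$. This yields

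$$\begin{aligned}&\Pr\big(|R_{12}|\le2r_0,\ |R_{13}|\ge r_1,\ |R_{23}|\ge r_1\big)\prec\eta^2,\\&E\big[(\chi(R_{12})-\chi(R_{32}))^2\,\mathbf 1\{|R_{13}|\ge r_1\}\big]\prec\eta^2.\end{aligned} \tag{20}$$

*An identity of Ghirlanda–Guerra type* [15]. Apply Lemma 3 with $n=2$, $a=b=1$, $\Theta=t^i$, $\Xi=z^m$ and $\Psi=\chi(R_{12})e_j^{12}e_l^{12}\prec\eta^2$. The gradient term is $\prec1/N$, because $\|\nabla\Psi\|\prec1$.

We have $|(t^iz^m)'|\le C/N$ on $[0,1]$, so $K^{11}_{t^iz^m}\prec\eta$. On the support of $\chi(R_{12})$, Eq. (18) gives $K_{t^i}^{12}\prec\eta$. Finally,

$$\phi_i(q)k_{z^m}(q)=\Lambda_m\phi_i(|q|)+O_\prec(1/N)$$

for all $q$. This follows from Eq. (18) if $|q|\le r_1$, and from $\Lambda_m-k_{z^m}(r_1)\le Cme^{-cL}$ otherwise. Dividing the resulting identity by $\Lambda_m\ge1$, we obtain

$$E\Big[\chi(R_{12})\,e_j^{12}e_l^{12}\big(\phi_i(1)-2\phi_i(|R_{13}|)\big)\Big]\prec\eta^3. \tag{21}$$

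*Equations for the second moments.* Let $i,j,l$ be positive integers with $i+j+l=6$. Define

$$G_l=E\big[\chi(R_{12})\,e_l^{12}e_{6-l}^{12}\big],\qquad D_j=e_j^{12}-s\,e_j^{32},$$

$$B(i;j,l)=E\big[\chi(R_{12})\,\phi_i(|R_{13}|)\,D_jD_l\big].$$

Apply Lemma 3 with $(a,b)=(1,2)$, $\Theta=t^i$, $\Xi=t^j$ and $\Psi=\chi(R_{12})e_l^{12}$. The gradient term is again $\prec1/N$. Write every $K$ as $\phi+e$.

Terms with three factors $e$ are $\prec\eta^3$. Terms containing a factor $\phi(R_{12})$ are $\prec1/N$ by Eq. (18). The term $E[\Psi\phi_i(R_{13})\phi_j(R_{32})]$ is $\prec\eta^3$ by Eq. (18) and the first line of Eq. (20). What remains is

$$G_l=E\Big[\chi(R_{12})\,e_l^{12}\big(\phi_i(1)e_j^{12}-2\phi_i(R_{13})e_j^{32}\big)\Big]+(i\leftrightarrow j)+O_\prec(\eta^3),$$

where replicas $1$ and $2$ have been exchanged in the second term.

By Eq. (21), the first term equals $2E[\chi(R_{12})\phi_i(|R_{13}|)e_l^{12}D_j]+O_\prec(\eta^3)$. In one half of this expression exchange replicas $1$ and $3$, which sends $D_j$ to $-sD_j$. Then replace $\chi(R_{32})$ by $\chi(R_{12})$. The cost is $O_\prec(\eta^3)$, by Eq. (18), the second line of Eq. (20) and the Cauchy–Schwarz inequality. The two halves add up to $B(i;j,l)$. Thus

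$$G_l=B(i;j,l)+B(j;i,l)+O_\prec(\eta^3).$$

Since $B$ is symmetric in its last two arguments, the three equations obtained by permuting $i,j,l$ give

$$2B(i;j,l)=G_j+G_l-G_i+O_\prec(\eta^3). \tag{22}$$

*A sum of squares.* Eq. (22) and the equality $G_4=G_2$ imply

$$G_3=B(4;1,1)-2B(3;1,2)+3B(2;2,2)+O_\prec(\eta^3).$$

The combination of $B$'s is $E[\chi(R_{12})k_\Theta(|R_{13}|)]$, where $\Theta$ is the random polynomial

$$\Theta=t^2\big[(D_1t-D_2)^2+2D_2^2\big].$$

This polynomial is nonnegative and vanishes at $z=1$. By Eq. (19) the combination is nonpositive. Therefore $0\le G_3\prec1/N$, and Eq. (18) completes the proof. ∎

## 5. The sample-to-sample fluctuations of the internal energy

We now prove the lower bound in the Theorem. Take $m=L^5$ and define

$$X_0=\operatorname{sgn}(R_{12})K_{t^3}^{12},\qquad X_1=K_{z^{2m}}^{12}K_{t^3}^{12},\qquad X_2=K_{z^{4m}}^{12}K_{t^3}^{12}.$$

Let $W_i(\beta)=EX_i$, and let $\mu_1=EK^{11}_{z^{2m}}$ and $\mu_2=EK^{11}_{z^{4m}}$. Use Eq. (15) with $r_*=r_0$ where $|R_{12}|\ge r_0$, and Proposition 6 elsewhere. This gives

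$$\|X_i-\mu_iX_0\|_2\prec N^{-1/2},\qquad i=1,2. \tag{23}$$

We next check that $W_0$ stays away from zero. Gaussian integration by parts gives $EK_{z^2}^{11}=\beta^2(1-ER_{12}^2)$, while $k_{z^2}(1)=\beta^2(1-\int q^2dx)$. Take $\epsilon$ small enough that the errors $O_\prec(\eta)$ tend to zero. Then Eqs. (6) and (13) give $ER_{12}^2\ge c$. Hence $\Pr(|R_{12}|\ge q_1)\ge c$ for some fixed $0<q_1<1/A$.

By Eq. (19), $\phi_3\le0$ on $[0,1]$. Restricting the last integral there to $1/x(q_1)<u<1/x(q_1/2)$ shows that $\phi_3\le-c$ on $[q_1,1]$. Therefore

$$W_0=E\phi_3(|R_{12}|)+O_\prec(\eta)\le-c.$$

Since $\mu_2=\Lambda_{4m}+O_\prec(\eta)\ge\frac12$, Eq. (23) gives $W_2\le-c$ as well. So $\kappa(\beta)=W_1/W_2$ is a smooth function on $I$. By Eq. (23), $\kappa-\mu_1/\mu_2\prec N^{-1/2}$, and hence

$$\kappa-\rho_m\prec\eta,\qquad\|X_1-\kappa X_2\|_2\prec N^{-1/2}. \tag{24}$$

It remains to differentiate $\kappa$. For polynomials $\Theta,\Xi$ independent of $\beta$, put $W=E[K_\Theta^{12}K_\Xi^{12}]$. Since $\nabla\log Z=\frac\beta2\langle\sigma\sigma^T\rangle$,

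$$W=\frac4{N^2}E\operatorname{tr}\big[(\nabla\log Z)\,p_\Theta\,(\nabla\log Z)\,p_\Xi\big].$$

We have $\partial_\beta\nabla\log Z=\nabla V$, so that

$$\frac12\,\frac{dW}{d\beta}=\frac{2\beta}{N^2}E\big[\sigma^1\cdot p_\Theta(\nabla V)p_\Xi\,\sigma^1\big].$$

This is the gradient term of Lemma 3 for $n=1$ and $\Psi=V$. Hence

$$\frac12\,\frac{dW}{d\beta}=E\Big[V\big(K_{\Theta\Xi}^{11}-K_\Theta^{11}K_\Xi^{11}+K_\Theta^{12}K_\Xi^{12}-\mathcal R\big)\Big]. \tag{25}$$

Because $EV=0$, we may subtract constants from the first two terms in the bracket. By Lemma 2 they then become $\prec N^{-1/2}$.

Apply Eq. (25) to $W_1$ and $W_2$, and form $\kappa'=(W_1'-\kappa W_2')/W_2$. The terms involving two replicas combine into $X_1-\kappa X_2$. Eq. (24) and the Cauchy–Schwarz inequality give, at every $\beta\in I$,

$$|\kappa'(\beta)|\le CL^{C_0}N^{-1/2}\,\|V\|_2. \tag{26}$$

Choose $\beta_1,\beta_2\in I$ and $n_0$ from Lemma 1(ii). They do not depend on $\epsilon$. For small enough $\epsilon$, Eq. (24) gives $|\kappa(\beta_1)-\kappa(\beta_2)|\ge\frac12L^{-5n_0}$. Integrating Eq. (26), we find

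$$\int_I\sqrt{\delta U^2+\tfrac12}\;d\beta\ \ge\ c\,N^{1/2}L^{-C_0-5n_0}.$$

As $\epsilon$ can be arbitrarily small, this proves Eq. (2). ∎

*Proof of the Corollary.* The entropy is $\log Z-\beta\langle H\rangle$. The standard deviation of $\log Z$ is at most $\beta\sqrt{N/2}$ everywhere, by the Gaussian Poincaré inequality. On $I$ it is at most $CN^{1/3}$, by Eq. (B.1) below. The first assertion follows.

For the second, let $O_n$ be the set of $\beta>1$ such that $\delta U>N^{1/2-1/n}$ for some $N\ge n$. It is open by continuity and dense by the Theorem. The set $\bigcap_nO_n$ has the required property. ∎

## 6. Relation to the finite-step picture and to temperature chaos

In Ref. [5] the fluctuations of both the free energy and the energy are attributed to the number of RSB steps, so the two receive the same exponent. The Theorem shows that this misses the dominant contribution to $\delta U$. On average over temperature, the energy and the entropy each fluctuate by $N^{1/2+o(1)}$, and these fluctuations almost cancel in the free energy.

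The shift exponent $2/3$ of Ref. [5], proved as an upper bound in Ref. [6], is an input to our argument. It sets the size of $\eta$, and is just what is needed to make the errors $\eta^3$ in Sec. 4 of order $1/N$.

A cancellation between energy and entropy is the classical explanation of temperature chaos [16]. Krzakala and Martin [17] studied a model in which the entropies of states differ by order $N^{1/2}$, and found compatible numerical behaviour in a naive mean-field treatment of the SK model. Chaos between two fixed temperatures in the SK model was obtained with replicas by Rizzo and Crisanti [18] and proved in Ref. [14]. That limiting statement does not determine the size of $\delta U$.

The effect found in Ref. [18] is extremely weak. This may be why the simulations of Ref. [5], with $N\le4096$, were consistent with the exponent $1/6$. Our theorem is asymptotic and says nothing about such sizes.

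We have not removed the $o(1)$ in Eq. (2), or the average over temperature. Nor have we treated the binary couplings used in those simulations.

## Appendix A. The Parisi function near the origin

Here we prove Lemma 1. Put $\gamma=\beta x=-y'$. Let $dY=\gamma\Phi_h(q,Y)\,dq+dB$, where $B$ is a Brownian motion and, unless stated otherwise, $Y_0=0$.

The function $\Phi$ is even and convex in $h$, $|\Phi_h|\le1$, and all its $h$-derivatives of positive order are bounded and continuous [8]. For $V_j=\partial_h^j\Phi(q,Y_q)$, Itô's formula gives

$$dV_j=V_{j+1}\,dB-\frac\gamma2\sum_{i=1}^{j-1}\binom ji V_{i+1}V_{j-i+1}\,dq. \tag{A.1}$$

The optimality condition [8] is $EV_1^2=q$ on the support $[0,q_{EA}]$. Write $g_j=\partial_h^j\Phi(0,0)$, which vanishes for odd $j$.

*Part (i).* Differentiating the optimality condition gives $EV_2^2=1$ and $EV_3^2=2\gamma EV_2^3$. Hence $g_2=1$, $\gamma(0)=0$ and $\gamma'(0)=g_4^2/2$.

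Also $(EV_2)'=-\gamma$. At $q_{EA}$ we have $V_2=\beta(1-V_1^2)$, whose mean is $y(q_{EA})$. So $EV_2=y$ on the support, and $y(0)=1$.

To see that $g_4\ne0$, start $Y$ at $h\in(0,1)$. Stop the martingale $V_3\exp(3\int\gamma V_2)$ when $Y$ hits zero, where $V_3=0$. Until then the drift of $Y$ lies in $[0,\beta]$. With probability at least $ch$, the path $h+B$ stays positive and ends in $[1,2]$. In that case $Y$ stays positive and ends in $[1,2+\beta]$. Since $\Phi_{hhh}(1,\cdot)<0$ on $(0,\infty)$, we obtain $\Phi_{hhh}(0,h)\le-ch$. Thus $g_4<0$.

*Analyticity in the field.* The function $u(w)=\beta\Phi(q,w/\beta)$ extends holomorphically to the strip $|\operatorname{Im}w|<\pi/2$, with

$$|\operatorname{Im}u(w)|\le|\operatorname{Im}w|,\qquad\operatorname{Re}u(w)\le u(\operatorname{Re}w).$$

Indeed, this holds for $\log2\cosh w$. It is preserved by each Cole–Hopf step $u\mapsto\zeta^{-1}\log Ee^{\zeta u(w+G)}$, with $G$ a real Gaussian and $0<\zeta\le1$, because the average is taken within a convex sector of the right half-plane. It passes from step functions to general $x$ by Montel's theorem.

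Thus $\Phi(0,\cdot)$ is real analytic. Its values are continuous in $\beta$, so by Vitali's theorem every $g_j$ is continuous in $\beta$.

*Part (ii).* By part (i), $\theta=\sqrt{-\log y(q)}$ is smooth for small $q\ge0$. Its inverse $Q_\beta(\theta)$ is smooth, with $Q_\beta'(0)=2/|g_4|$. Watson's lemma gives an asymptotic expansion

$$\Lambda_m\sim\sqrt m\sum_{n\ge0}b_n(\beta)\,m^{-n/2}.$$

Here $b_n$ is $\frac\beta2\Gamma(\frac{n+1}2)$ times the $n$th Taylor coefficient of $e^{\theta^2}Q_\beta'(\theta)$, and $b_0>0$.

Suppose that the sequences $(b_n/b_0)$ differ at two points $\beta_1,\beta_2$ of the interval, first at the index $n$. Then $\rho_m(\beta_1)-\rho_m(\beta_2)$ is asymptotic to a nonzero multiple of $m^{-n/2}$, and we are done.

Otherwise the Taylor series of all the $Q_\beta$ are proportional. With $\omega=1/|g_4|$, the Taylor series of $y(\omega q)$ is then independent of $\beta$. This would be a scaling law of the kind proposed by Parisi and Toulouse [19]. We show that it is impossible.

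Put

$$\tilde\gamma(q)=\omega\gamma(\omega q),\qquad\tilde\Phi(q,h)=\omega^{-1}\Phi(\omega q,\sqrt\omega\,h).$$

Near $q=0$ these functions satisfy the same differential equation, Eq. (A.1) and the optimality condition. The Taylor series of $\tilde\gamma$ is independent of $\beta$.

Differentiate $E\tilde V_1^2=q$ a total of $n$ times, using Eq. (A.1). The quadratic variation raises the largest index by one at each step, while the drift does not raise it. At $q=0$ we therefore get

$$\tilde g_{n+1}^{\,2}=\text{a universal polynomial in }\tilde g_1,\dots,\tilde g_n\text{ and }\tilde\gamma(0),\tilde\gamma'(0),\dots$$

A continuous function on an interval whose square is constant is itself constant. By induction, every $\tilde g_n$ is independent of $\beta$. By analyticity, so is the function $\tilde\Phi_h(0,\cdot)$.

The limit of this function at $+\infty$ is $\omega^{-1/2}$. Hence $\omega$, and with it $\Phi_{hh}(0,\cdot)$, is independent of $\beta$. On the other hand, $V_2\exp(\int\gamma V_2)$ is a martingale and $Y$ has bounded drift. Starting from $Y_0=h\to+\infty$, this gives

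$$\Phi_{hh}(0,h)\asymp E\cosh^{-2}(\beta Y_1)\asymp e^{-2\beta h}.$$

The decay rate determines $\beta$, which is a contradiction. ∎

## Appendix B. Finite size corrections to the generalized overlaps

Here we prove Proposition 4. By spin reversal it suffices to consider $R_{12}=r\ge0$. Call $r$ *typical* if $p_r=\Pr(R_{12}=r)\ge e^{-\log^2N}$. The other values together form a negligible event. Let $Z_r$ be the sum of $e^{\beta H(\sigma^1)+\beta H(\sigma^2)}$ over pairs with overlap $r$.

### B.1. The free energy of a constrained pair

Put $F=\log Z-N\mathcal P$ and $F_r=\frac12\log Z_r-N\mathcal P\le F$. We claim that

$$\|F\|_2\le CN^{1/3},\qquad EF_r\ge-CN^{1/3}\quad\text{for typical }r. \tag{B.1}$$

By Ehrhard's inequality [20], a convex function of Gaussian variables has the law of $\psi(G)$, where $G$ is standard normal and $\psi$ is convex and nondecreasing. Let $g_N=N^{1/11}$. For both $F$ and $F_r$, the tail bound in Eq. (4) gives $\psi(g_N)\le AN^{1/3}$. If also $\psi(g_N/2)\ge-CN^{1/3}$, convexity and monotonicity imply

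$$\psi(g)\ge-C'N^{1/3}(1+|g|/g_N)\qquad\text{for all }g. \tag{B.2}$$

For $F$, the tail bound and the crude estimate $EF^4\le CN^4$ give $\|F_+\|_2\le CN^{1/3}$. The bound on the mean in Eq. (4) then gives $EF_-\le CN^{1/3}$, so $\psi(0)\ge-CN^{1/3}$. Thus Eq. (B.2) holds for $F$. This proves the first claim, and shows that $F\ge-CN^{1/3}$ except with probability at most $\Pr(G<-g_N)$.

The ratio $Z_r/Z^2\in[0,1]$ has mean $p_r$. It therefore exceeds $p_r/2$ with probability at least $p_r/2$. For typical $r$ it follows that

$$\Pr(F_r\ge-CN^{1/3})\ge p_r/4>\Pr(G\ge g_N/2).$$

So Eq. (B.2) holds for $F_r$ too, which proves the second claim.

### B.2. An interpolation bound

For a pair with overlap $r$, let $v^\pm=(\sigma^1\pm\sigma^2)/\sqrt2$. Put $q^\pm(q)=q\pm\min(q,r)$. Fix a sign $\nu$ and $1\le j<5L^5$, and define

$$Y^\nu=\frac1N\,v^\nu\cdot S_j(J)v^\nu,\qquad\bar Y^\nu=(j+1)\int_0^1y^j\,dq^\nu .$$

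We shall prove that, for $|\lambda|\le\eta$,

$$E\log\sum_{R_{12}=r}e^{\beta H(\sigma^1)+\beta H(\sigma^2)+\lambda NY^\nu/2}\le2N\mathcal P+\frac{\lambda N}2\bar Y^\nu+O_\prec(N\eta^2). \tag{B.3}$$

For $\lambda=0$ this is the Guerra–Talagrand bound for two coupled copies [3, 4]. The additional term is nonlinear in $J$. We control it using the negative square in the interpolation formula.

*The interpolating system.* Replace $x$ by a step function on a partition $0=q_0<\dots<q_n=1$ containing $r$, with values $0<x_0<\dots<x_{n-1}<1$. At the end we let it converge to $x$ in $L^1$, at fixed $N$. Until then $y$, $\bar Y^\nu$ and $\Phi$ refer to the step function. We may assume $y^j\le2$, and our estimates will not depend on the partition.

Let $\zeta_l=x_l/2$ if $q_l<r$, and $\zeta_l=x_l$ otherwise. Let $(w_\alpha)_{\alpha\in\mathbb N^n}$ be the Ruelle cascade with these parameters. If two leaves share exactly $l$ initial coordinates, put $q_{\alpha\alpha'}=q_l$.

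Introduce independent centred Gaussian fields $h_\alpha^\pm\in\mathbb R^N$ and $h^0_\alpha\in\mathbb R$. Their covariances are $q^\pm(q_{\alpha\alpha'})\,\mathrm{Id}$ and $\frac N2\sum_\pm q^\pm(q_{\alpha\alpha'})^2$, respectively. For $0\le s\le1$ define

$$\varphi(s)=E\log\sum_\alpha\sum_{R_{12}=r}w_\alpha\exp\Big[\sum_\pm\Big(\frac{\beta s}2v^\pm\!\cdot Jv^\pm+\beta\sqrt{1-s^2}\,h_\alpha^\pm\!\cdot v^\pm\Big)+\beta sh_\alpha^0+\frac{\lambda N}2Y^\nu\Big].$$

For the rest of this subsection, replicas are drawn from this system. Each consists of a leaf and a pair of configurations.

We use the standard invariance of cascades [21]. Suppose that the weights are multiplied by a positive integrable function of independent marks along each branch. After normalization and relabelling, they again form the original cascade. They are independent of the relabelled marks, which form a Markov chain on the tree with transition rules depending only on the depth.

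Applied at fixed $J$, this gives two facts.

* The array $(q_{ab})$ has its usual cascade law. It is ultrametric, $\Pr(q_{12}\le q_l)=\zeta_l$, and $2E[f(q_{23})|q_{12}]=f(q_{12})+Ef(q_{12})$ for any $f$.
* Given $q_{12}$, the variables $(q_{13},q_{23})$ are independent of $J$ and the spins of replicas $1$ and $2$, taken jointly.

Define the $2\times2$ matrices

$$\mathbf K_i^{ab}=\big(N^{-1}v_a^\mu\cdot S_i(J)v_b^{\mu'}\big)_{\mu,\mu'=\pm},\qquad\mathbf q^{ab}=\operatorname{diag}\big(q^+(q_{ab}),q^-(q_{ab})\big).$$

The constraint gives $\mathbf K_0^{aa}=\mathbf q^{aa}$. Let $\Delta^2=E\|\mathbf K_0^{12}-\mathbf q^{12}\|_F^2$. Gaussian integration by parts gives

$$\frac{\varphi'(s)}N=-\frac{\beta^2s}2\Delta^2+\frac{\beta\lambda}2\sum_{i+i'=j-1}E\big[\mathbf K_i^{11}\mathbf K_{i'}^{11}-\mathbf K_i^{12}\mathbf K_{i'}^{21}\big]_{\nu\nu}. \tag{B.4}$$

The gradient of $\lambda NY^\nu$ has norm $\prec N\eta$. So for one or two replicas, and for a function $\Psi$ of their leaves with $\sup|\Psi|\prec1$, Eq. (12) gives

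$$E\big[\Psi\mathbf K_{i+i'+1}^{ab}\big]=\beta s\,E\Big[\Psi\sum\nolimits_c^*\mathbf K_i^{ac}\mathbf K_{i'}^{cb}\Big]+O_\prec(\eta). \tag{B.5}$$

*The mean of $Y^\nu$.* We claim that

$$EY^\nu=s^j\bar Y^\nu+O_\prec(s\Delta+\eta). \tag{B.6}$$

We use the product of Parisi matrices [22]. For functions $f,g$ on the partition which vanish at $0$, set

$$(f*g)(q)=f(1)g(q)+f(q)g(1)-2E[f(q_{13})g(q_{23})\,|\,q_{12}=q].$$

On the basis $\iota_l=\mathbf 1\{q>q_l\}$, the first fact above gives $\iota_l*\iota_{l'}=\zeta_{l'}\iota_l$ for $l\le l'$. It follows that

$$(f*g)(1)=f(1)g(1)-E[f(q_{12})g(q_{12})].$$

It also follows that the transform $\hat f_l=\sum_{l'\ge l}\zeta_{l'}(f(q_{l'+1})-f(q_{l'}))$ turns $*$ into ordinary multiplication.

Put $f_0=q^\nu$ and $f_{i+1}=\beta f_i*q^\nu$. The transform of $\beta q^+$ is $y(q_l)$, and that of $\beta q^-$ is $y(\max(q_l,r))$. Inverting the transform gives

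$$f_i(q)=(i+1)\int_0^qy^i\,dq^\nu .$$

In particular $|f_i|\le4(i+1)$ for $i\le j$, and $f_j(1)=\bar Y^\nu$. The identity $y(0)=1$ is what prevents exponential growth in $i$.

Now let $\mathcal A_i(f)=E[\mathbf K_i^{11}f(1)-\mathbf K_i^{12}f(q_{12})]_{\nu\nu}$. Apply Eq. (B.5) with $i'=0$, and replace the last factor $\mathbf K_0$ by $\mathbf q$, at a cost $O_\prec(s\Delta)$. In the term with three replicas, exchange replicas $2$ and $3$ and use the second fact above. The result is

$$\mathcal A_{i+1}(f_l)=s\,\mathcal A_i(f_{l+1})+O_\prec(s\Delta+\eta).$$

In the same way,

$$EY^\nu=\beta s\,\mathcal A_{j-1}(f_0)+O_\prec(s\Delta+\eta),\qquad\beta\mathcal A_0(f_{j-1})=f_j(1)+O_\prec(\Delta).$$

Combining these $j+1$ relations proves Eq. (B.6).

*Integration.* By Eq. (B.5), each of the $j$ expectations in Eq. (B.4) equals $(EY^\nu+O_\prec(\eta))/(\beta s)$. Hence

$$\frac{\varphi'(s)}N=-\frac{\beta^2s}2\Delta^2+\frac\lambda2\,js^{j-1}\bar Y^\nu+O_\prec\Big(\eta\Delta+\frac{\eta^2}s\Big)\le\frac\lambda2\,js^{j-1}\bar Y^\nu+O_\prec\Big(\frac{\eta^2}s\Big).$$

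For $s\le\eta$ we use instead the bound $\varphi'(s)/N\le O_\prec(\eta)$, which follows directly from Eq. (B.4). Integration gives

$$\varphi(1)\le\varphi(0)+\frac{\lambda N}2\bar Y^\nu+O_\prec(N\eta^2).$$

At $s=1$ the cascade factorizes. So $\varphi(1)$ is the left-hand side of Eq. (B.3) plus $N\beta^2\int_0^1qx\,dq$.

At $s=0$, Eq. (B.6) gives $\partial_\lambda\varphi\prec N\eta$. We may therefore set $\lambda=0$ at a cost $O_\prec(N\eta^2)$. We then drop the constraint, which can only increase $\varphi(0)$. The fields acting on $\sigma^1$ and $\sigma^2$ have identical increments below $r$ and independent increments above it. Above $r$ the cascade recursion factorizes into two copies of the recursion for Eq. (3). Below $r$ it acts on twice the same function with half the parameter. Its value is therefore $2N\beta\Phi(0,0)$.

Letting the step function converge to $x$ proves Eq. (B.3).

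### B.3. Return to the Gibbs measure

Fix a typical $r$. Let $E_r$ denote the law in which $J$ is Gaussian and the pair is drawn from the Gibbs measure restricted to overlap $r$. By Jensen's inequality, the left-hand side of Eq. (B.3) is at least $E\log Z_r+\frac{\lambda N}2E_rY^\nu$. Taking $\lambda=\pm\eta$ and using Eq. (B.1), we get

$$E_rY^\nu-\bar Y^\nu\prec\eta .$$

The law $E[\,\cdot\,|R_{12}=r]$ has density $Z_r/(p_rZ^2)$ with respect to $E_r$. The relative entropy of $E_r$ with respect to it is

$$\mathcal D=2E\log Z-E\log Z_r+\log p_r\le CN^{1/3}.$$

Truncate $S_j$ as in Lemma 2, which has a negligible effect under both laws. Under $E[\,\cdot\,|R_{12}=r]$, the law of the truncated $Y^\nu$ given the pair does not depend on the pair. Eq. (10) and the entropy inequality therefore give

$$E[Y^\nu|R_{12}=r]-E_rY^\nu\prec\sqrt{(\mathcal D+1)/N}\le C\eta .$$

Finally, for $\Theta=z^{j+1}$,

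$$K_\Theta^{12}=\tfrac\beta2(Y^+-Y^-),\qquad K_\Theta^{11}+K_\Theta^{22}=\beta(Y^++Y^-).$$

The same combinations of $\bar Y^\pm$ equal $k_\Theta(r)$ and $2k_\Theta(1)$. The variables $K^{11}_\Theta$ and $K_\Theta^{22}$ have equal conditional means. Lemma 2 now gives Eq. (13) for these monomials. The case $\Theta=z$ is exact, and linearity completes the proof. ∎
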